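\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{as}{Assumption}

\def\ep{\varepsilon}
\def\bbe{{\boldsymbol\beta}}
\def\x{{\boldsymbol x}}
\def\ba{{\boldsymbol a}}
\def\bb{{\boldsymbol b}}
\def\be{{\boldsymbol e}}
\def\Nc{{\mathcal N}}
\def\Hc{{\mathcal H}}
\def\Ec{{\mathcal E}}
\def\Pc{{\mathcal P}}
\def\Xc{{\mathcal X}}
\def\Fb{{\bar F}}
\def\fb{{\bar f}}
\def\Uh{{\widehat U}}
\def\zh{{\hat z}}
\def\Ot{{\widetilde O}}
\def\logit{\operatorname{logit}}

\title{Nonparametric Transformed Fay-Herriot Model:\\ Identification by Unequal Sampling Variances\\ and Optimal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the Fay-Herriot model when neither the transformation of the direct estimates nor the distribution of the random effects is specified.
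It is shown that two different sampling variances identify both of them, with no covariates and no smoothness conditions.
For random effects which are the sum of a normal variable and an arbitrary bounded variable, we construct an empirical best predictor from the ranks of the data.
Averaged over $m$ areas, its mean squared error exceeds that of the best predictor by $O(m^{-1}(\log m/\log\log m)^2)$, uniformly over all increasing transformations.
Finally, we prove that this order cannot be improved even if the transformation is known.
\end{abstract}

\section{Introduction}\label{sec:int}

The model of Fay and Herriot (1979) is the basic area-level tool of small area estimation (SAE).
It writes a direct survey estimate as the sum of a regression term, a random effect and a normal sampling error with known variance, and it improves the direct estimate by shrinkage.
See Rao and Molina (2015) for an account of the subject.

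For positive data such as incomes, this additive structure is plausible only after a transformation, and the right transformation is seldom known.
Slud and Maiti (2006) worked with the logarithm.
Sugasawa and Kubokawa (2015) let the data select a member of a parametric family, their main example being the dual power transformation $(y^\lambda-y^{-\lambda})/2\lambda$ of Yang (2006).
They established consistency of the estimator of $\lambda$ and evaluated its contribution to the prediction error.
For later developments with parametric families, see Sugasawa and Kubokawa (2017, 2019) and Rojas-Perilla et al.\ (2020).

These methods look for a scale on which the data are normal, and so they depend on normality of the random effects.
But skewed data may come either from a wrong scale or from skewed random effects, and the two explanations call for different predictors.
The confounding is visible in the simulations of Sugasawa and Kubokawa (2015), where exponential random effects brought the average estimate of $\lambda=0.6$ down to $0.45$ in one design.
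This raises two questions.
Can area-level data separate the transformation from the distribution of the random effects at all?
If so, how much accuracy is lost by not knowing the transformation?

The existing theory does not answer them.
In regression, unknown transformations are identified by differentiating a conditional distribution function with respect to a continuous covariate (Horowitz, 1996; Chiappori, Komunjer and Kristensen, 2015).
The heteroscedastic versions of Zhou, Lin and Johnson (2008) and Kloodt (2020) assume errors from a single scale family.
This fails in the Fay-Herriot model with non-normal random effects, where the sampling variance acts by convolution.
The idea that noise can reveal a nonlinear scale appears in sensor calibration (Gunn, Allison and Abbott, 2013), where the noise level is measured along an observed signal; in SAE there is only one observation per area.
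On the other side, nonparametric empirical Bayes theory leaves the random effect distribution free but takes the scale as given (Jiang and Zhang, 2009; Jiang, 2020).
For bounded effects and equal variances, the optimal excess risk in that theory has order $m^{-1}(\log m/\log\log m)^2$, by the lower bound of Polyanskiy and Wu (2021) and the upper bound of Chen and Wu (2026).

In Section \ref{sec:model}, we show that the inequality of the sampling variances, usually regarded as a complication, resolves the confounding.
Two different variances identify an arbitrary increasing transformation together with an arbitrary random effect distribution.
We also prove a quantitative version, in which the Hellinger distance between two models on their latent scales is bounded by a constant multiple of their distance on the observed scale.
In Section \ref{sec:est}, we use this inequality to estimate all the unknown quantities at a nearly parametric rate, without a bandwidth or a sieve.

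Section \ref{sec:mse} contains the main result.
The empirical best predictor has excess risk of order $m^{-1}(\log m/\log\log m)^2$, uniformly over all increasing transformations, and no predictor attains a smaller order even when it is told the transformation.
Thus complete ignorance of the scale costs at most a constant factor in the minimax excess risk.
Section \ref{sec:rem} describes the limits of the results, and the proofs are collected in the Appendix.

\section{Nonparametric Transformed Fay-Herriot Models}\label{sec:model}

Let $\Hc$ be the set of all increasing bijections $h:(0,\infty)\to\mathbb R$ with $h(1)=0$.
The last condition only fixes an additive constant, and it holds for the logarithm and the dual power transformation.
We observe positive data $y_1,\ldots,y_m$ such that
\begin{equation}\label{model}
h(y_i)=\eta_i+\ep_i,\qquad \eta_i=\x_i^\top\bbe+v_i,\qquad v_i\sim G,\quad \ep_i\sim\Nc(0,D_i),
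\end{equation}
where all the $v_i$ and $\ep_i$ are independent.
The vectors $\x_i\in\mathbb R^p$ and the variances $D_i>0$ are known, while $h\in\Hc$, $\bbe$ and $G$ are unknown.
The intercept is absorbed in $G$, and $p=0$ is allowed.

We write $P_i$ for the law of $y_i$, and $f_i$ and $F_i$ for the density and the distribution function of $z_i=h(y_i)$.
An asterisk marks the corresponding objects under a second set of parameters $(h^*,\bbe^*,G^*)$.
The density and the distribution function of $\Nc(0,t)$ are denoted by $\phi_t$ and $\Phi_t$.

The first result places no condition on $G$.

\begin{thm}\label{thm:id}
Let $G$ and $G^*$ be arbitrary distributions on $\mathbb R$, and let $h\in\Hc$.
\begin{itemize}
\item[\rm(i)] If $p=0$ and $D_1=\cdots=D_m$, then some translate of $G^*$ and some $h^*\in\Hc$ give the data the same law as $(h,G)$.
\item[\rm(ii)] Let $h^*\in\Hc$, and suppose that $\x_i=\x_j$ and $D_i\ne D_j$ for one pair $(i,j)$.
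If $P_i=P_i^*$ and $P_j=P_j^*$, then $h=h^*$, and $\eta_i$ has the same law under both sets of parameters.
\end{itemize}
In particular, the model without covariates is identified if and only if the $D_i$ are not all equal.
\end{thm}

The reason for (ii) is that, with $t=D_j-D_i>0$, the transformation solves an equation in which $G$ does not appear:
\begin{equation}\label{key}
P(y_j\le y)=\int\Phi_t\{h(y)-h(w)\}\,dP_i(w),\qquad y>0 .
\end{equation}
This has the form of the equation relating strengths to average scores in the paired comparison model of Thurstone (1927), and it has only one solution in $\Hc$.

To obtain rates, and to dispense with the condition $\x_i=\x_j$, we make the following assumptions.
Here $M$, $\underline D$, $\overline D$ and $\kappa$ are fixed positive constants.

\begin{as}\label{as:1}{\rm
The parameters satisfy:
\begin{itemize}
\item[(A.1)] $G=Q*\Nc(0,A)$, where $0\le A\le M$ and $Q$ is any distribution on $[-M,M]$.
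\item[(A.2)] $|\bbe|\le M$.
\end{itemize}}
\end{as}

Let $\Theta$ be the set of such $\theta=(\bbe,A,Q)$.
A degenerate $Q$ gives the usual normal random effects, $A=0$ gives all distributions on $[-M,M]$, and the remaining cases give skewed and multimodal normal mixtures.
On a known scale, normal location mixtures are used as priors by Kim and Sen (2026).

\begin{as}\label{as:2}{\rm
With $\bar\x$ and $\bar D$ the averages of the $\x_i$ and the $D_i$, the design satisfies:
\begin{itemize}
\item[(A.3)] $|\x_i|\le M$ and $\underline D\le D_i\le\overline D$ for all $i$.
\item[(A.4)] The eigenvalues of $m^{-1}\sum_{i}(\x_i-\bar\x)(\x_i-\bar\x)^\top$ are at least $\kappa$.
\item[(A.5)] $m^{-1}\sum_{i}(D_i-\bar D)^2\ge\kappa$.
\end{itemize}}
\end{as}

Conditions (A.3) and (A.4) are customary in SAE, and (A.5) says that the sampling variances really differ.
The covariates may be absent, discrete, irrelevant or functions of $D_i$.
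Nothing is assumed about $h$ beyond $h\in\Hc$.
From now on, $c$ and $C$ denote positive constants which depend only on $(M,\underline D,\overline D,\kappa,p)$ and on any indicated subscript.

Let $d_H(f,f^*)=\{\int(\sqrt f-\sqrt{f^*})^2\}^{1/2}$ be the Hellinger distance.
When $h=h^*$, we have $d_H(f_i,f_i^*)=d_H(P_i,P_i^*)$.
The next theorem shows that a change of transformation can reduce the observable distance by no more than a constant factor.

\begin{thm}\label{thm:stab}
Let $(h,\theta)$ and $(h^*,\theta^*)$ belong to $\Hc\times\Theta$.
\begin{itemize}
\item[\rm(i)] Assume {\rm(A.3)}. If $|D_i-D_j|\ge t_0>0$, then
$$
d_H(f_i,f_i^*)+d_H(f_j,f_j^*)+|(\x_j-\x_i)^\top(\bbe^*-\bbe)|\le C_{t_0}\{d_H(P_i,P_i^*)+d_H(P_j,P_j^*)\}.
$$
\item[\rm(ii)] Under Assumption \ref{as:2},
$$
|\bbe^*-\bbe|^2+\frac1m\sum_{i=1}^m d_H^2(f_i,f_i^*)\le\frac Cm\sum_{i=1}^m d_H^2(P_i,P_i^*).
$$
\end{itemize}
\end{thm}

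\section{Consistent Estimators of Parameters}\label{sec:est}

We first estimate $\theta$, up to the location of $G$, from the ranks of the data, which do not involve $h$.
We then recover $h$ and the location by matching quantiles.
A subscript $\theta$ shows the dependence on the parameter where necessary.

\subsection{Estimation of $\bbe$ and $G$ from ranks}

Let $\Fb_\theta=m^{-1}\sum_iF_{i\theta}$, with density $\fb_\theta$.
The variable $U_i=\Fb_\theta(h(y_i))$ has density
$$
r_{i\theta}(u)=\frac{f_{i\theta}(\Fb_\theta^{-1}(u))}{\fb_\theta(\Fb_\theta^{-1}(u))},\qquad 0<u<1.
$$
Although $U_i$ is not observed, it is close to $\Uh_i=R_i/(m+1)$, where $R_i$ is the rank of $y_i$.
We therefore take
\begin{equation}\label{pml}
\tilde\theta\in\mathop{\rm argmax}_{\theta\in\Theta}\ \sum_{i=1}^m\log r_{i\theta}(\Uh_i).
\end{equation}
A maximizer exists, since $\Theta$ is compact and the criterion is continuous when $Q$ carries the weak topology.
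We fix one maximizer for each vector of ranks.
Substituting ranks into a likelihood is a familiar device in regression (Cuzick, 1988) and in copula models (Genest, Ghoudi and Rivest, 1995).
Here the parameter which remains after the substitution is still infinite-dimensional.

\subsection{Estimation of the transformation $h$}

Let $\Uh(y)=\max(1,\#\{k:y_k\le y\})/(m+1)$, so that $\Uh(y_i)=\Uh_i$.
Define
\begin{equation}\label{hhat}
\hat h(y)=\Fb_{\tilde\theta}^{-1}(\Uh(y))-\hat c,\qquad \hat c=\Fb_{\tilde\theta}^{-1}(\Uh(1)).
\end{equation}
Let $\hat\theta=(\widehat\bbe,\widehat A,\widehat Q)$ be obtained from $\tilde\theta$ by translating the random effects by $-\hat c$.
This translation leaves the criterion in (\ref{pml}) unchanged.
Throughout the paper we put
$$
L_m=\log m/\log\log m ,
$$
and $m$ is understood to exceed a sufficiently large constant.

\begin{thm}\label{thm:est}
Under Assumptions \ref{as:1} and \ref{as:2}, for every $h\in\Hc$ and $r>0$,
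$$
E\Bigl[|\widehat\bbe-\bbe|^2+\frac1m\sum_{i=1}^md_H^2(f_{i\hat\theta},f_{i\theta})\Bigr]\le C\frac{L_m}m,
\qquad
E\Bigl[\sup_{y:|h(y)|\le r}\{\hat h(y)-h(y)\}^2\Bigr]\le C_r\frac{L_m}m .
$$
\end{thm}

Thus the whole function $h$ is estimated, locally uniformly, within a factor $L_m^{1/2}$ of the rate available for a single transformation parameter under normality.

\section{Empirical Best Predictor and Evaluation of the Prediction Error}\label{sec:mse}

\subsection{Empirical best predictor}

As in Sugasawa and Kubokawa (2015), the quantity to be predicted is $\eta_i$.
By Tweedie's formula, the best predictor for known $(h,\theta)$ is
$$
\hat\eta_i^B=B_{i\theta}(h(y_i)),\qquad B_{i\theta}(z)=z+D_i(\log f_{i\theta})'(z).
$$
Its mean squared error (MSE) is $g_{1i}(\theta)=D_i-D_i^2I(f_{i\theta})$, where $I(f)=\int f'^2/f$.
For normal random effects this is the familiar $AD_i/(A+D_i)$.
The empirical best predictor (EBP) is
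\begin{equation}\label{ebp}
\hat\eta_i^{EB}=B_{i\hat\theta}(\hat h(y_i)).
\end{equation}

\subsection{Exact order of the excess prediction error}

Any predictor $\hat\eta_i$ satisfies $E[(\hat\eta_i-\eta_i)^2]=g_{1i}(\theta)+E[(\hat\eta_i-\hat\eta_i^B)^2]$.
We measure the cost of estimating the unknown quantities by the average excess MSE, or regret,
$$
{\rm Reg}(\hat\eta;h,\theta)=\frac1m\sum_{i=1}^m\bigl\{E[(\hat\eta_i-\eta_i)^2]-g_{1i}(\theta)\bigr\}.
$$
It plays the role of the terms $g_{2i},\ldots,g_{5i}$ in the parametric theory, and it includes the error due to estimating the transformation.

\begin{thm}\label{thm:up}
Under Assumption \ref{as:2},
$$
\sup_{h\in\Hc}\ \sup_{\theta\in\Theta}\ {\rm Reg}(\hat\eta^{EB};h,\theta)\le C\frac{L_m^2}m .
$$
\end{thm}

In the next theorem the infima are over all predictors.

\begin{thm}\label{thm:low}
Assume {\rm(A.3)}.
\begin{itemize}
\item[\rm(i)] For every fixed, and hence known, $h\in\Hc$,
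$$
\inf_{\hat\eta}\ \sup_{\theta\in\Theta}\ {\rm Reg}(\hat\eta;h,\theta)\ge c\frac{L_m^2}m .
$$
\item[\rm(ii)] When $h$ is unknown,
$$
\inf_{\hat\eta}\ \sup_{h\in\Hc}\ \sup_{\theta\in\Theta}\ {\rm Reg}(\hat\eta;h,\theta)\ge\frac{c}{1+\sum_{i}(D_i-\bar D)^2}.
$$
\end{itemize}
\end{thm}

Part (i) is the bound of Polyanskiy and Wu (2021), adapted to unequal variances.
Together with Theorem \ref{thm:up}, it shows that for every design satisfying Assumption \ref{as:2} the minimax regret has the same order $L_m^2/m$ whether the transformation is known or completely unknown.
Part (ii) shows that a condition like (A.5) cannot be omitted: with equal variances the minimax regret does not even tend to zero.

\subsection{Estimator of the prediction error}

The MSE of the EBP, ${\rm MSE}_i=E[(\hat\eta_i^{EB}-\eta_i)^2]$, can be estimated by substitution.

\begin{prp}\label{prp:mse}
Under Assumptions \ref{as:1} and \ref{as:2}, for every $h\in\Hc$,
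$$
\frac1m\sum_{i=1}^mE\bigl|g_{1i}(\hat\theta)-{\rm MSE}_i\bigr|\le C(L_m/m)^{1/2}.
$$
\end{prp}

\section{Concluding Remarks}\label{sec:rem}

The transformed Fay-Herriot model needs neither a parametric family of transformations nor normal random effects.
What determines the scale is the rest of the model: the sampling errors are normal with known variances on that scale, and the law of $v_i$ does not vary with $D_i$.
These assumptions are also made in the parametric theory, but here they carry the identification.

Several questions remain open.
We do not know whether the factor $L_m$ can be removed from the bounds for $\widehat\bbe$ and $\hat h$.
We have not treated designs in which $\sum_i(D_i-\bar D)^2$ diverges more slowly than $m$, rates for predicting $h^{-1}(\eta_i)$, or second-order unbiased estimation of the MSE.
Finally, the theory concerns a global maximizer of (\ref{pml}), and its computation and small-sample behavior are not studied here.

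\bigskip
\centerline{\bf\large Appendix}

\medskip\noindent
We use repeatedly that $d_H$ dominates the difference between the probabilities of any event, that it does not increase under a measurable map, and that $d_H^2$ is at most the Kullback-Leibler divergence.
For a function of $(\x,D,z)$, a prime denotes the derivative in $z$.

\medskip\noindent
{\bf A.1 \ Proof of Theorem \ref{thm:id}}\quad
For (i), translate $G^*$ so that $F_1^*(0)=F_1(0)$, and take $h^*=(F_1^*)^{-1}\circ F_1\circ h$.

For (ii), we may assume $t=D_j-D_i>0$.
Since $f_j=\phi_t*f_i$, equation (\ref{key}) holds for $h$, and likewise for $h^*$.
Put $\delta=h^*-h$ and
$$
J(y,w)=\Phi_t\{h^*(y)-h^*(w)\}-\Phi_t\{h(y)-h(w)\}.
$$
Then $\int J(y,w)dP_i(w)=0$ for all $y$, and $J(w,y)=-J(y,w)$.
Hence
$$
\iint\{\arctan\delta(y)-\arctan\delta(w)\}J(y,w)\,dP_i(y)\,dP_i(w)=0 .
$$
As $J(y,w)$ has the sign of $\delta(y)-\delta(w)$, the integrand is nonnegative, and it is positive where $\delta(y)\ne\delta(w)$.
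The function $\delta$ is continuous and $P_i$ has full support, so $\delta\equiv\delta(1)=0$.
Therefore $f_i=f_i^*$, and division by the characteristic function of $\ep_i$ identifies the law of $\eta_i$.
\hfill$\Box$

\medskip\noindent
{\bf A.2 \ Bounds for normal mixtures}\quad
For $(\x,D)$ in $\Xc=[-M,M]^p\times[\underline D,\overline D]$, put $\sigma^2=A+D$ and
$$
f(\x,D,z)=\int\phi_{\sigma^2}(z-\x^\top\bbe-u)\,dQ(u).
$$
For any function $\varphi$ of $(\x,D,z)$, we write $\varphi_i(z)=\varphi(\x_i,D_i,z)$.

\begin{lem}\label{lem:mix}
Under {\rm(A.3)}, the following hold uniformly in $\theta,\theta^*\in\Theta$ and $(\x,D)\in\Xc$.
\begin{itemize}
\item[\rm(i)] $f=\phi_{\sigma^2}(z)e^{O(1+|z|)}$, $(\log f)'=-z/\sigma^2+O(1)$ and $(\log f)''=O(1)$. Translating $f$ by $s$ moves it by at most $C|s|$ in $d_H$.
\item[\rm(ii)] Let $F$ be $F_i$ or $\Fb$, let $\Lambda=\logit F$, and let $T=(F^*)^{-1}\circ F$. Then $\Lambda(0)$ and $T(0)$ are bounded,
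$$
\Lambda'=\frac{F'}{F(1-F)}\asymp1+|z|,\qquad T'\asymp1 .
$$
\item[\rm(iii)] Each partial derivative of $\log f$, $\log\fb$, $\Lambda$ and $T$ is bounded by a fixed polynomial in $|z|$.
\end{itemize}
\end{lem}

\noindent{\it Proof.}
The density $f$ is a location mixture of $\phi_{\sigma^2}$ with a bounded mixing variable $W$.
This gives the first claim of (i).
The next two follow from $(\log f)'=(E[W|z]-z)/\sigma^2$ and $(\log f)''={\rm Var}(W|z)/\sigma^4-1/\sigma^2$, and the last from $I(f)\le C$.

Since $(\log\fb)'$ is a weighted average of the $(\log f_i)'$, in both cases of (ii) we have
\begin{equation}\label{score}
cz-C\le-(\log F')'(z)\le Cz+C,\qquad z\ge0,
\end{equation}
and symmetrically for $z\le0$.
Integration gives $\{1-F(z)\}/F'(z)\asymp1/(1+z)$ for $z\ge0$, and similarly on the left.
This proves the claims about $\Lambda$.
It follows that $1+|\Lambda(z)|\asymp1+z^2$.
As $\Lambda^*(Tz)=\Lambda(z)$, we get $1+|Tz|\asymp1+|z|$ and $T'=\Lambda'/(\Lambda^{*\prime}\circ T)\asymp1$.

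Each partial derivative of $f$ is bounded by $f$ times a polynomial in $|z|$, and the same is true of $\fb$.
Part (iii) now follows by induction from $\Lambda''=\Lambda'\{(\log F')'-(1-2F)\Lambda'\}$ and the formula for $T'$.
\hfill$\Box$

\medskip\noindent
{\bf A.3 \ Proof of Theorem \ref{thm:stab}}\quad
We use Harris' theorem in the following form (Hairer and Mattingly, 2011, Theorems 1.2 and 1.3).
Let $\Pc$ be a Markov kernel and $V\ge1$ a function with $\Pc V\le V/2+K_0$.
Suppose that $\Pc(z,\cdot)\ge\alpha\mu$ on $\{V\le5K_0\}$, for some $\alpha>0$ and some probability measure $\mu$.
Then $\Pc$ has an invariant probability measure $\pi$ with $\pi V\le2K_0$, and
\begin{equation}\label{harris}
|\Pc^n\varphi-\pi\varphi|\le C_0\alpha_0^nV\quad\text{whenever }|\varphi|\le V,
\end{equation}
where $C_0$ and $\alpha_0<1$ depend only on $(K_0,\alpha)$.

In the proof of (i), constants may depend on $t_0$.
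Assume $t=D_j-D_i\ge t_0$, and put
$$
\gamma_k=d_H(P_k,P_k^*),\quad \gamma=\gamma_i+\gamma_j,\quad \Delta_k=d_H(f_k,f_k^*),\quad s=(\x_j-\x_i)^\top\bbe,\quad\sigma^2=A+D_i .
$$
The map $T=h^*\circ h^{-1}$ satisfies $T(0)=0$ and $|F_k^*(Tz)-F_k(z)|\le\gamma$ for $k=i,j$.

\medskip\noindent
{\it Step 1: distribution functions.}
Let $V(z)=\exp\{z^2/(2\sigma^2+t/2)\}$.
We show that
\begin{equation}\label{weak}
|s^*-s|\le C\gamma,\qquad |F_i^*(z)-F_i(z)|\le C\gamma V(z).
\end{equation}
Since $T$ need not be smooth, we replace it by $T_0=(F_j^*)^{-1}\circ F_j$, and put $\delta(z)=T_0z-z$.
By Lemma \ref{lem:mix}, $f_i^*\le Cf_j^*$, and so $|F_i^*(T_0z)-F_i^*(Tz)|\le C|F_j(z)-F_j^*(Tz)|$.
Also $|F_j^*(T_0(0))-F_j^*(0)|\le\gamma$, and $T_0(0)$ is bounded.
Hence
\begin{equation}\label{T0}
\sup_z|F_i^*(T_0z)-F_i(z)|\le C\gamma,\qquad|\delta(0)|\le C\gamma .
\end{equation}
The convolution relation between areas $i$ and $j$, written in both models, gives
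$$
\int\Phi_t(z-w-s)\,dF_i(w)=F_j(z)=F_j^*(T_0z)=\int\Phi_t(T_0z-T_0w-s^*)\,d(F_i^*\circ T_0)(w).
$$
The last integrand is monotone in $w$ with values in $[0,1]$.
By (\ref{T0}), replacing $F_i^*\circ T_0$ by $F_i$ changes that integral by at most $C\gamma$.
Therefore
\begin{equation}\label{lin}
\Bigl|\int k(z,w)\{\delta(z)-\delta(w)-(s^*-s)\}f_i(w)\,dw\Bigr|\le C\gamma ,
\end{equation}
where $k(z,w)\le C$ is the average of $\phi_t$ over the segment from $u=z-w-s$ to $T_0z-T_0w-s^*$.
This segment has length at most $C(1+|u|)$, because $T_0$ is Lipschitz, and $\phi_t\ge c\phi_t(u)$ within distance $1/(1+|u|)$ of $u$.
Thus $k(z,w)\ge c\phi_t(u)/(1+|u|)^2\ge c\phi_{t/2}(z-w)$, and
$$
Z(z):=\int k(z,w)f_i(w)\,dw\ge c\exp\{-z^2/(2\sigma^2+t)-C|z|\}.
$$

Consider the Markov kernel $\Pc(z,dw)=k(z,w)f_i(w)dw/Z(z)$.
Since $\int Vf_i\le C$, we have $\Pc V\le C/Z\le V/2+C$.
For $z$ in any fixed bounded set, $\Pc(z,\cdot)$ dominates a constant multiple of Lebesgue measure on $[0,1]$.
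So (\ref{harris}) holds with uniform constants.
Inequality (\ref{lin}) is the Poisson equation
$$
\delta-\Pc\delta=(s^*-s)+e,\qquad|e|\le C\gamma/Z\le C\gamma V,
$$
and we know that $|\delta|\le CV$.
Integration against $\pi$ gives $s^*-s=-\pi e=O(\gamma)$.
Iteration gives $\delta-\pi\delta=\sum_{n\ge0}(\Pc^ne-\pi e)$, which is bounded by $C\gamma V$.
Evaluating at $z=0$ shows that $|\pi\delta|\le C\gamma$, so $|\delta|\le C\gamma V$.
As $f_i^*$ is bounded, (\ref{weak}) follows from (\ref{T0}).

\medskip\noindent
{\it Step 2: the area with the larger variance.}
We show that for every $\alpha>0$,
\begin{equation}\label{smooth}
\Delta_j\le\alpha\Delta_i+C_\alpha\gamma .
\end{equation}
Let $g=f_i^*-f_i$ and $q=\phi_t*(f_i+f_i^*)$.
Since $f_j$ is the translate of $\phi_t*f_i$ by $s$,
$$
\Delta_j\le C|s^*-s|+\|\phi_t*g\|_{L^2(1/q)} .
$$
Split $g$ into its parts $g_{\rm in}$ on $[-r,r]$ and $g_{\rm out}$ on the complement.
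Integration by parts and (\ref{weak}) give
$$
|\phi_t*g_{\rm in}(z)|\le C_r\gamma\sup_{|w|\le r}(\phi_t+|\phi_t'|)(z-w),
$$
so $\|\phi_t*g_{\rm in}\|_{L^2(1/q)}\le C_r\gamma$ by Lemma \ref{lem:mix}(i).
Since $\int g^2/(f_i+f_i^*)\le2\Delta_i^2$, the Cauchy-Schwarz inequality gives
$$
\|\phi_t*g_{\rm out}\|^2_{L^2(1/q)}\le2\Delta_i^2\iint_{|w|>r}\phi_t(z-w)^2\Bigl\{\frac{f_i(w)}{\phi_t*f_i(z)}+\frac{f_i^*(w)}{\phi_t*f_i^*(z)}\Bigr\}dw\,dz .
$$
Up to $O(1+|z|+|w|)$, minus the logarithm of the first term of the integrand is
$$
\frac{(z-w)^2}{t}+\frac{w^2}{2\sigma^2}-\frac{z^2}{2(\sigma^2+t)}
=\frac{(z-w)^2}{2t}+\frac{(w-bz)^2}{2bt},\qquad b=\frac{\sigma^2}{\sigma^2+t}.
$$
This quadratic form is uniformly positive definite, because $b\le1-c$.
The second term is treated in the same way.
Hence the double integral tends to zero uniformly as $r\to\infty$, which proves (\ref{smooth}).

\medskip\noindent
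{\it Step 3: the area with the smaller variance.}
We show that
\begin{equation}\label{rough}
\Delta_i\le C(\gamma+\Delta_j).
\end{equation}
Let $\tau=(f_i/f_j)^{1/2}$ and $\tau^*=(f_i^*/f_j^*)^{1/2}$.
By Lemma \ref{lem:mix}(i), $\tau^*+|\tau^{*\prime}|\le Ce^{-cz^2}$, so that $\Delta_i\le\|\tau-\tau^*\|_{L^2(f_j)}+C\Delta_j$.
On the observed scale,
$$
(\tau\circ h-\tau^*\circ h^*)\sqrt{dP_j}=\sqrt{dP_i}-\sqrt{dP_i^*}+(\tau^*\circ h^*)\bigl(\sqrt{dP_j^*}-\sqrt{dP_j}\bigr),
$$
whence $\|\tau-\tau^*\circ T\|_{L^2(f_j)}\le C\gamma$.
With $\gamma_+=\gamma+\Delta_j$, it remains to prove that $\|\tau^*\circ T-\tau^*\|_{L^2(f_j)}\le C\gamma_+$.

Put $\omega=\arcsin\sqrt{F_j}$ and $\omega^*=\arcsin\sqrt{F_j^*}$.
The Hellinger distance between the Bernoulli laws with means $\sin^2w$ and $\sin^2w^*$ is $2\sin(|w-w^*|/2)$.
Hence both $\omega^*(Tz)$ and $\omega^*(z)$ lie within $2\gamma_+$ of $\omega(z)$.
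Write $\tau^*=\varphi\circ\omega^*$.
We have $\omega^{*\prime}=(\logit F_j^*)'\sin(2\omega^*)/4$ and $\sin2\omega^*\ge ce^{-Cz^2}$, and so $|\varphi'(w)|\le C(\sin2w)^{c-1}$ on $(0,\pi/2)$.

Under $f_j$, the variable $w=\omega(z)$ has density $\sin2w$.
It falls within $4\gamma_+$ of an endpoint with probability at most $C\gamma_+^2$, and there we use that $\varphi$ is bounded.
Elsewhere $|\tau^*(Tz)-\tau^*(z)|\le C\gamma_+(\sin2w)^{c-1}$.
As $(\sin2w)^{2c-1}$ is integrable, (\ref{rough}) follows.
Combining (\ref{rough}) with (\ref{smooth}) for a small $\alpha$, and recalling (\ref{weak}), proves (i).

\medskip\noindent
{\it Step 4: proof of {\rm(ii)}.}
Let $\bar\gamma^2=m^{-1}\sum_k\gamma_k^2$ and $2t_0=(\kappa/2)^{1/2}$.
Choose $i$ with $\gamma_i\le\bar\gamma$.
By (A.3) and (A.5), at least $cm$ indices $j$ satisfy $|D_j-D_i|\ge2t_0$, and one of them has $\gamma_j\le C\bar\gamma$.
Every $D_k$ is at distance at least $t_0$ from $D_i$ or from $D_j$.
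Applying (i) to that pair and to $(i,j)$, we get
$$
\Delta_k+|(\x_k-\x_i)^\top(\bbe^*-\bbe)|\le C(\gamma_k+\bar\gamma).
$$
Squaring, averaging over $k$ and using (A.4) completes the proof.
\hfill$\Box$

\medskip\noindent
{\bf A.4 \ A lemma on rank statistics}\quad
From here on, objects without an asterisk refer to the true parameter.
Put $\zh_i=\Fb^{-1}(\Uh_i)$.
Take $Z_m=C\sqrt{\log m}$ with $C$ so large that $P(|z_i|>Z_m)\le m^{-10}$ for all $i$; then $|\zh_i|\le Z_m$.
For a function $\varphi$ on $\Xc\times[-Z_m,Z_m]$, define
$$
\nu(\varphi)=\frac1m\sum_i\Bigl\{\varphi_i(\zh_i)-\int_{-Z_m}^{Z_m}\varphi_if_i\Bigr\},\qquad
\|\varphi\|^2=\frac1m\sum_i\int_{-Z_m}^{Z_m}\varphi_i^2f_i .
$$
Let $\|\varphi\|_{C^k}$ be the largest supremum norm on this set of a partial derivative of order at most $k$.
Part (iii) below uses the projection method of Chernoff and Savage (1958) and H\'ajek (1968).

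\begin{lem}\label{lem:rank}
There are a constant $c_0>0$ and an event $\Ec$ with $P(\Ec^c)\le Cm^{-2}$ such that:
\begin{itemize}
\item[\rm(i)] $E\sum_i(\zh_i-z_i)^2\le C\log m$.
\item[\rm(ii)] On $\Ec$, $|\nu(\varphi)|\le Cm^{-c_0}\|\varphi\|_{C^1}$ for all $\varphi$ simultaneously.
\item[\rm(iii)] If $\psi$ is nonrandom and $\sum_i\psi_if_i\equiv0$, then
$$
E[1_\Ec\,\nu(\psi)^2]\le Cm^{-1}\|\psi\|^2+Cm^{-4/3}\|\psi\|_{C^2}^2 .
$$
\end{itemize}
\end{lem}

\noindent{\it Proof.}
The $U_i$ are independent with densities $r_i$, and $\sum_ir_i=m$.
Thus $\#\{i:U_i\le u\}$ is a sum of independent indicators with mean $mu$.
For $s>0$, Chernoff's bounds give
$$
P(mU_{(k)}\le ke^{-s})\le e^{-k(e^{-s}-1+s)},\qquad P(mU_{(k)}>ke^{s})\le e^{-k(e^s-1-s)} .
$$
So $\log(mU_{(k)}/k)$ has $L^q$ norm at most $C_qk^{-1/2}$ for every $q$, and the symmetric bound holds for $1-U_{(k)}$.
Put $\zeta_i=\logit\Uh_i-\logit U_i$.
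For the observation of rank $k$, this variable has $L^q$ norm at most $C_q\min(k,m+1-k)^{-1/2}$.
Hence
\begin{equation}\label{zeta}
\Bigl\|\sum_i\zeta_i^2\Bigr\|_{L^q}\le C_q\log m .
\end{equation}
Since $|\zh_i-z_i|\le C|\zeta_i|$ by Lemma \ref{lem:mix}(ii), part (i) follows.

Let $c_0=1/\{4(p+2)\}$, and partition $\Xc\times[-Z_m,Z_m]$ into $O(m^{1/4}Z_m)$ cells of diameter at most $m^{-c_0}$.
Let $\Ec$ be the event on which
\begin{itemize}
\item[(a)] $\max_i|z_i|\le Z_m$ and $\sum_i\zeta_i^2\le m^{1/2}$;
\item[(b)] $|\zeta_i|\le1$ whenever $m^{1/4}\le R_i\le m+1-m^{1/4}$;
\item[(c)] the number of points $(\x_i,D_i,z_i)$ in each cell is within $m^{1/2}\log m$ of its mean.
\end{itemize}
The moment bounds above and Hoeffding's inequality give $P(\Ec^c)\le Cm^{-2}$.
To obtain (ii), replace $\zh_i$ by $z_i$ using (a), replace $\varphi$ by a constant on each cell, and use (c).

For (iii), put $B=\|\psi\|_{C^2}$, $a_i=\psi_i\circ\Fb^{-1}$ and $v(u)=u(1-u)$.
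Then $m\nu(\psi)=\sum_ia_i(\Uh_i)$ and $\sum_ia_ir_i=0$.
Lemma \ref{lem:mix} gives $|a_i^{(k)}|\le CB/v^k$ for $k\le2$, and $|r_i'|\le Cr_i/v$.
Let $\chi$ be the indicator of $[m^{-2/3},1-m^{-2/3}]$.
By (b), $\chi(U_i)=0$ for at most $Cm^{1/3}$ indices, and $\chi(U_i)=1$ implies $|\zeta_i|\le1$.
Moreover,
$$
\Uh_i-U_i=\frac1m\sum_{k\ne i}\xi_k(U_i)+O(1/m),\qquad\xi_k(u)=1\{U_k\le u\}-P(U_k\le u).
$$
By Taylor's formula and $m^{-1}\sum_i1/v(\Uh_i)\le C\log m$, on $\Ec$ we have
\begin{equation}\label{cs}
m\nu(\psi)=\sum_i(\chi a_i)(U_i)+\frac1m\sum_{i\ne k}w_{ik}+O\Bigl(Bm^{1/3}+B\sum_i\zeta_i^2\Bigr),
\end{equation}
where $w_{ik}=(\chi a_i')(U_i)\xi_k(U_i)$.
The first sum has mean zero and variance at most $m\|\psi\|^2$.

For the second sum, note that $E[w_{ik}|U_i]=0$.
The variables $w_{ik}-E[w_{ik}|U_k]$ are therefore uncorrelated for different unordered pairs $\{i,k\}$.
Since $\sum_kE\xi_k(u)^2\le mv(u)$, their contribution to (\ref{cs}) has second moment at most
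$$
\frac2{m^2}\sum_{i\ne k}Ew_{ik}^2\le CB^2\int\frac{\chi}{v}\le CB^2\log m .
$$
There remains $m^{-1}\sum_{i\ne k}\int\chi a_i'r_i\xi_k$.
Adding the terms $i=k$ changes it by $O(B\log m)$ and turns it into $-\sum_k\{b(U_k)-Eb(U_k)\}$, where $b(1/2)=0$ and
$$
b'=\frac\chi m\sum_ia_i'r_i=-\frac\chi m\sum_ia_ir_i' .
$$
By the Cauchy-Schwarz inequality, $v^2b'^2\le Cm^{-1}\sum_i\chi a_i^2r_i$.
Hardy's inequality on each half of $(0,1)$ now gives
$$
\sum_kEb(U_k)^2=m\int b^2\le Cm\int v^2b'^2\le Cm\|\psi\|^2 .
$$
Together with (\ref{zeta}), these bounds prove (iii).
\hfill$\Box$

\medskip\noindent
{\bf A.5 \ Proof of Theorem \ref{thm:est}}\quad
Let $\theta^*$ be obtained from $\tilde\theta$ by translating the random effects so that $\Fb^*(0)=\Fb(0)$.
The translation is bounded, so Lemma \ref{lem:mix} and Theorem \ref{thm:stab} apply to $\theta^*$ after enlarging $M$.
Put $T=(\Fb^*)^{-1}\circ\Fb$, so that $T(0)=0$, and define
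$$
\ell(\x,D,z)=\log\frac{f^*(\x,D,Tz)}{\fb^*(Tz)}-\log\frac{f(\x,D,z)}{\fb(z)},\qquad
\rho^2=\frac1m-\frac1m\sum_i\int\ell_if_i .
$$
Then $\ell_i=\log(r_i^*/r_i)\circ\Fb$, and $\rho^2-1/m$ is the average Kullback-Leibler divergence between $r_i$ and $r_i^*$.
For $h^*=T\circ h\in\Hc$, the bijection $\Fb\circ h=\Fb^*\circ h^*$ carries $P_i$ and $P_i^*$ to $r_i$ and $r_i^*$.
Hence Theorem \ref{thm:stab}(ii) gives
\begin{equation}\label{hel}
|\bbe^*-\bbe|^2+\frac1m\sum_id_H^2(f_i,f_i^*)\le C\rho^2 .
\end{equation}
We have $|\ell|\le C(1+z^2)$, and $\sum_i\ell_i(\zh_i)\ge0$ by (\ref{pml}).
Therefore $\rho\le C$ and
\begin{equation}\label{basic}
\rho^2\le\nu(\ell)+2/m .
\end{equation}

Steps 1--4 take place on $\Ec$.
We write $\Ot(u)$ for a function which, for every fixed $C'$, is bounded by $m^{o(1)}u$ on $\Xc\times\{|z|\le C'\sqrt{\log m}\}$, uniformly in the design, the parameter and the data.
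A function is called {\it tame} if it and each of its partial derivatives are $\Ot(1)$.
By Lemma \ref{lem:mix}(iii), $\ell$ and $\log(f^*/f)$ are tame.
The Landau-Kolmogorov inequality on coordinate lines gives $\|\varphi\|_{C^1}\le C_k\|\varphi\|_{C^0}^{1-1/k}\|\varphi\|_{C^k}^{1/k}$ for every $k$.
Since $\rho^2\ge1/m$, it follows that
\begin{equation}\label{interp}
\varphi\text{ tame and }\varphi=\Ot(\rho^2)\quad\Longrightarrow\quad\|\varphi\|_{C^1}\le m^{o(1)}\rho^2 .
\end{equation}

\medskip\noindent
{\it Step 1: a preliminary rate.}
By (\ref{basic}) and Lemma \ref{lem:rank}(ii), $\rho\le m^{-c}$.
By (\ref{hel}), some area $i_0$ has $d_H(f_{i_0},f_{i_0}^*)\le C\rho$.
At $z=c'\sqrt{\log m}$, with $c'$ small, the tails $1-F_{i_0}(z)$ and $1-F_{i_0}^*(z)$ therefore agree within a factor of two.
Their logarithms are $-z^2/\{2(A+D_{i_0})\}+O(z)$ and $-z^2/\{2(A^*+D_{i_0})\}+O(z)$.
Thus
\begin{equation}\label{Aclose}
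|A^*-A|\le C(\log m)^{-1/2}.
\end{equation}

\medskip\noindent
{\it Step 2: reduction to $K=\lceil10L_m\rceil$ coefficients.}
Let $H_k$ be the orthonormal Hermite polynomials for $\Nc(0,1)$.
They satisfy $H_k'=\sqrt kH_{k-1}$, and Cauchy's estimate for their generating function on the circle of radius $\sqrt k$ gives
\begin{equation}\label{herm}
|H_k(z)|\le\exp(k/2+\sqrt k|z|).
\end{equation}
Put $\sigma^2=A+D$, $q=Q*\phi_{\sigma^2}$ and $q^*=Q^*{*}\phi_{A^*+D}$.
Define numbers $a_k$, which do not depend on $D$, by
$$
\sum_{k\ge1}\frac{a_kw^k}{\sqrt{k!}}=e^{(A^*-A)w^2/2}\int e^{wu}dQ^*(u)-\int e^{wu}dQ(u).
$$
The right side equals $\int\exp(we-\sigma^2w^2/2)(q^*-q)(e)\,de$, so
$$
a_k=\sigma^k\int H_k(e/\sigma)(q^*-q)(e)\,de .
$$
By (\ref{Aclose}), $(q^*-q)/\phi_{\sigma^2}$ belongs to $L^2(\phi_{\sigma^2})$, and its Hermite expansion is
\begin{equation}\label{series}
\frac{q^*-q}{\phi_{\sigma^2}}(e)=\sum_{k\ge1}a_k\sigma^{-k}H_k(e/\sigma).
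\end{equation}
For $D=D_{i_0}$ we have $d_H(q,q^*)\le C\rho$, by (\ref{hel}) and Lemma \ref{lem:mix}(i).
The Cauchy-Schwarz inequality and (\ref{herm}) then give $|a_k|\le e^{Ck}\rho$.

For $k>K$, use Cauchy's estimate on the circle $|w|=\sqrt k(\log m)^{1/4}\le k$.
By (\ref{Aclose}), it gives $|a_k|\le e^{Ck}(\log m)^{-k/4}$.
If $|e|\le C'\sqrt{\log m}$, then $\sqrt k|e|\le C'k\sqrt{\log\log m}$, so the $k$th term of (\ref{series}) is at most $(\log m)^{-k/5}$ for large $m$.
The series therefore converges uniformly on this range, and the terms with $k>K$ sum to $O(m^{-2})$.

For any vector $\ba=(a_1,\ldots,a_K,\bb)\in\mathbb R^{K+p}$, define, with $e=z-\x^\top\bbe$,
\begin{equation}\label{sdef}
s^{\ba}(\x,D,z)=\frac{\phi_{\sigma^2}(e)}{q(e)}\sum_{k=1}^Ka_k\sigma^{-k}H_k(e/\sigma)-\x^\top\bb\,(\log q)'(e).
\end{equation}
The map $\ba\mapsto s^\ba$ is linear and nonrandom, $\int s_i^\ba f_i=0$, and for all $z$,
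\begin{equation}\label{env}
|s^\ba|\le|\ba|\exp(CK+C\sqrt K|z|).
\end{equation}
Because $K+\sqrt{K\log m}=o(\log m)$, the function $s^\ba$ is tame, uniformly in $|\ba|\le1$.

Let $\hat\ba$ consist of the first $K$ coefficients in (\ref{series}) and $\bb=\bbe^*-\bbe$.
Then $|\hat\ba|\le m^{o(1)}\rho$.
Since $f^*(\x,D,z)=q^*(e-\x^\top\bb)$, Taylor's formula gives
\begin{equation}\label{logf}
\log(f^*/f)=s^{\hat\ba}+\Ot(\rho^2).
\end{equation}

\medskip\noindent
{\it Step 3: expansion of $\ell$.}
Define further functions, linear in $\ba$, by
$$
\bar s^\ba=\frac{\sum_is_i^\ba f_i}{m\fb},\qquad
S^\ba(z)=\frac1{\fb(z)}\int_{-\infty}^z\bar s^\ba\fb,\qquad
\psi^\ba=s^\ba-\bar s^\ba-S^\ba\{\log(f/\fb)\}' .
$$
Direct substitution shows that $\sum_i\psi_i^\ba f_i\equiv0$.

These functions are tame, uniformly in $|\ba|\le1$.
For $\bar s^\ba$, the weights $f_i/(m\fb)$ sum to one, and their logarithms have polynomially bounded derivatives.
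For $S^\ba$ and $z\ge0$, write the integral as $-\int_z^\infty\bar s^\ba\fb$.
By (\ref{score}), $\fb(z+w)\le C\fb(z)e^{-cw^2}$ for $w\ge0$, so (\ref{env}) gives $S^\ba=\Ot(1)$.
The case $z\le0$ is symmetric, and the derivatives are controlled through $(S^\ba)'=\bar s^\ba-S^\ba(\log\fb)'$.

We drop the superscript when $\ba=\hat\ba$.
Then $s$, $\bar s$, $S$, $\psi$ and all their derivatives are $\Ot(\rho)$.
From (\ref{logf}),
$$
\fb^*=\fb\{1+\bar s+\Ot(\rho^2)\}.
$$
Let $|z|\le C'\sqrt{\log m}$, and integrate this relation over $(z,\infty)$ if $z\ge0$ and over $(-\infty,z)$ otherwise.
For a sufficiently large constant $C''$, the integrals of $\fb^*$, $\fb$ and $|\bar s|\fb$ beyond $\pm C''\sqrt{\log m}$ are at most $\fb(z)/m$, by (\ref{env}).
We obtain $\Fb^*-\Fb=\fb\{S+\Ot(\rho^2)\}$.
With $\Lambda=\logit\Fb$, this becomes
$$
\Lambda^*=\Lambda+\Lambda'S+\Ot(\rho^2).
$$
Now $\Lambda^*(Tz)=\Lambda(z)$, $|Tz|\le C|z|$ and $\Lambda'\ge c$.
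These facts give first $Tz-z=\Ot(\rho)$ and then, by Taylor's formula,
\begin{equation}\label{Texp}
Tz-z=-S(z)+\Ot(\rho^2).
\end{equation}
Substituting (\ref{logf}) and (\ref{Texp}) into the definition of $\ell$, we arrive at
\begin{equation}\label{lexp}
\ell=\psi+\Ot(\rho^2).
\end{equation}

\medskip\noindent
{\it Step 4: the sharp rate.}
By (\ref{lexp}), $\|\ell\|_{C^0}=o(1)$.
Since $\int e^{\ell_i}f_i=1$,
$$
\rho^2\ge\frac1m\sum_i\int(e^{\ell_i}-1-\ell_i)f_i\ge\frac13\|\ell\|^2,
$$
and so $\|\psi\|\le C\rho$.
Equip $\mathbb R^{K+p}$ with the nonrandom Euclidean norm
$$
N(\ba)^2=\|\psi^\ba\|^2+m^{-1/5}|\ba|^2 .
$$
Then $N(\hat\ba)\le C\rho$.
Let $\be_1,\ldots,\be_{K+p}$ be an orthonormal basis for $N$, and put $X^2=\sum_l\nu(\psi^{\be_l})^2$.
By linearity, $|\nu(\psi)|\le C\rho X$.
Each basis vector satisfies $\|\psi^{\be_l}\|\le1$ and $\|\psi^{\be_l}\|_{C^2}\le m^{1/10+o(1)}$, so Lemma \ref{lem:rank}(iii) gives $E[1_\Ec X^2]\le CK/m$.

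By (\ref{lexp}), (\ref{interp}) and Lemma \ref{lem:rank}(ii), $\nu(\ell-\psi)=o(\rho^2)$.
Thus (\ref{basic}) becomes $\rho^2\le C\rho X+C/m$.
As $\rho\le C$ also holds off $\Ec$, we conclude that
\begin{equation}\label{rate}
E\rho^2\le CL_m/m .
\end{equation}

\medskip\noindent
{\it Step 5: conclusion.}
Put $\zh(y)=\Fb^{-1}(\Uh(y))$ and $c^*=T\zh(1)$.
By (\ref{hhat}),
\begin{equation}\label{shift}
\hat h(y)=T\zh(y)-c^*,\qquad f_{i\hat\theta}(z)=f_i^*(z+c^*).
\end{equation}
The Dvoretzky-Kiefer-Wolfowitz inequality for independent, non-identically distributed variables (Shorack and Wellner, 1986, Chapter 25) gives
$$
P\Bigl(\sqrt m\sup_y|\Uh(y)-\Fb(h(y))|>u\Bigr)\le Ce^{-cu^2}.
$$
Since $\fb\ge c_r$ on $[-r-1,r+1]$ and $|\zh(y)|\le Z_m$, we have $E\sup_{|h(y)|\le r}\{\zh(y)-h(y)\}^2\le C_r/m$.
In particular $E(c^*)^2\le C/m$, because $T$ is Lipschitz and $T(0)=h(1)=0$.
Finally, (\ref{hel}) gives $\sup|\Fb^*-\Fb|\le C\rho$, and hence $|Tz-z|\le C_r\rho$ for $|z|\le r$.
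The theorem follows from these bounds, (\ref{hel}), (\ref{rate}) and (\ref{shift}).
\hfill$\Box$

\medskip\noindent
{\bf A.6 \ Proofs of Theorem \ref{thm:up} and Proposition \ref{prp:mse}}\quad
We use the Bernstein-type inequality of Chen and Wu (2026, Lemma 9).
If $Q$ is supported on $[-M,M]$, $w=\phi_1^2/(Q*\phi_1)$, and $P$ is a polynomial of degree at most $K$, then
\begin{equation}\label{bern}
\|P'\|_{L^2(w)}\le(2M+1)\sqrt{K+1}\,\|P\|_{L^2(w)} .
\end{equation}

We keep the notation of Appendix A.5.
By (\ref{shift}), $\hat\eta_i^{EB}=B_{i\theta^*}(T\zh_i)-c^*$.
The functions $B_{i\theta}$ and $B_{i\theta^*}$ are Lipschitz by Lemma \ref{lem:mix}(i), so
$$
|\hat\eta_i^{EB}-\hat\eta_i^B|\le C\bigl\{|c^*|+|\zh_i-z_i|+|T\zh_i-\zh_i|+|\{\log(f_i^*/f_i)\}'(\zh_i)|\bigr\}.
$$
The first two terms contribute $O(m^{-1}\log m)$ to the regret, by Step 5 above and Lemma \ref{lem:rank}(i).
On $\Ec$, by (\ref{Texp}), (\ref{logf}) and (\ref{interp}), the last two terms equal $|S(\zh_i)|$ and $|s_i'(\zh_i)|$, up to $m^{o(1)}\rho^2$.
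Applying Lemma \ref{lem:rank}(ii) to $S^2$ and $s'^2$, we see that the average of their squares is at most
$$
C(\|S\|^2+\|s'\|^2+\rho^2).
$$

To bound these norms, we first note that
\begin{equation}\label{snorm}
\frac1m\sum_i\int_{\mathbb R}s_i^2f_i\le C\rho^2 .
\end{equation}
Indeed, on $[-Z_m,Z_m]$ relation (\ref{logf}) gives $|s_i|\le3|(f_i^*/f_i)^{1/2}-1|+\rho$, and (\ref{hel}) applies.
Outside this interval, (\ref{env}) and the Cauchy-Schwarz inequality bound each integral by $e^{CK}m^{-5}$.

By Jensen's inequality and (\ref{snorm}), $\int\bar s^2\fb\le C\rho^2$.
Hence
$$
(S\fb)^2\le C\rho^2\min(\Fb,1-\Fb)\le C\rho^2\fb,
$$
and $\|S\|^2\le CZ_m\rho^2\le CK\rho^2$.

The second term of (\ref{sdef}) and its derivative have $L^2(f_i)$ norm at most $C\rho$.
The first term has the form $P\phi_{\sigma^2}/q$, where $P$ is a polynomial of degree at most $K$ and $\{\log(\phi_{\sigma^2}/q)\}'$ is bounded.
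After rescaling by $\sigma$, (\ref{bern}) shows that differentiation increases its $L^2(q)$ norm by a factor of at most $C\sqrt K$.
With (\ref{snorm}), this yields $\|s'\|^2\le CK\rho^2$.

By (\ref{rate}), the contribution of $\Ec$ to the regret is therefore at most $CL_m^2/m$.
Off $\Ec$ we use $|\hat\eta_i^{EB}|\le CZ_m$, $E(\hat\eta_i^B)^4\le C$ and $P(\Ec^c)\le Cm^{-2}$, which give a contribution $O(1/m)$.
This proves Theorem \ref{thm:up}.

For Proposition \ref{prp:mse}, let $\varphi=-(\log f_i)'$.
Expanding $\int\{\varphi+(\log f_i^*)'\}^2f_i^*\ge0$ gives $I(f_i^*)\ge\int(2\varphi'-\varphi^2)f_i^*$, with equality when $f_i^*=f_i$.
As $|2\varphi'-\varphi^2|\le C(1+z^2)$, we get $I(f_i)-I(f_i^*)\le Cd_H(f_i,f_i^*)$, and the same bound holds with the two densities exchanged.
Since $I$ is translation invariant, $|g_{1i}(\hat\theta)-g_{1i}(\theta)|\le Cd_H(f_i,f_i^*)$.
The claim follows from (\ref{hel}), (\ref{rate}) and Theorem \ref{thm:up}.
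\hfill$\Box$

\medskip\noindent
{\bf A.7 \ Proof of Theorem \ref{thm:low}}\quad
{\it Part {\rm(i)}.}
As in Polyanskiy and Wu (2021), we use Assouad's method with perturbations of the prior.
Here the $z_i$ are observed, and we take $\bbe=0$ and $A=0$.
Put $\tau=1/\log m$, $K_1=\lfloor L_m/10\rfloor$ and $K_2=\lceil5L_m\rceil$.

Let $p_n(u)=\sum_kc_{nk}u^k$ be the Legendre polynomials, orthonormal for the uniform law on $[-1,1]$.
The polynomial $\pi_k=\sum_{n\le K_2}c_{nk}p_n$ is bounded by $e^{CK_2}$ on $[-1,1]$, and $\frac12\int_{-1}^1u^l\pi_k(u)du=1\{l=k\}$ for $0\le l\le K_2$.
For signs $\omega=(\omega_2,\ldots,\omega_{K_1})$, let $Q_\omega$ be the law of $\tau u$, where $u$ has density
$$
\frac12\Bigl\{1+\sum_{k=2}^{K_1}\omega_k\delta_k\tau^{-k}\pi_k(u)\Bigr\}\quad\text{on }[-1,1],\qquad\delta_k^2=\frac{k!}{40\sum_iD_i^{-k}} .
$$
This is a density, because $\delta_k\tau^{-k}\le m^{-1/2+3/20+o(1)}$.
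The subscript $0$ will refer to $\omega=0$.
Each $Q_\omega$ has mean zero.
Its $k$th moment exceeds that of $Q_0$ by $\omega_k\delta_k$ for $2\le k\le K_1$, by zero for the other $k\le K_2$, and by $O(\tau^k)$ for $k>K_2$.

Let $\|\cdot\|_i$ be the norm of $L^2(\phi_{D_i})$, and let $W_{i\omega}=f_{i\omega}/\phi_{D_i}$.
By (\ref{series}),
$$
W_{i\omega}-W_{i0}=\Pi_{i\omega}+R_{i\omega},\qquad\Pi_{i\omega}(z)=\sum_{k=2}^{K_1}\omega_k\gamma_{ik}H_k(z/\sqrt{D_i}),
$$
where $\gamma_{ik}=\delta_k(k!D_i^{k})^{-1/2}$, $\sum_i\gamma_{ik}^2=1/40$ and $\|R_{i\omega}\|_i+\|R_{i\omega}'\|_i\le C\tau^{K_2}\le Cm^{-5}$.
Also
$$
e^{-\tau^2/(2D_i)}\le W_{i\omega}(z)\le e^{\tau|z|/D_i},
$$
the lower bound by Jensen's inequality.
Hence $W_{i\omega}\ge1/2$ and $|1/W_{i\omega}-1|\le C\tau(1+|z|)$.
If two sign vectors differ only in coordinate $k$, the Kullback-Leibler divergence between the joint laws of the data is at most $8\sum_i\gamma_{ik}^2+o(1)\le1/2$.
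Their total variation distance is then at most $1/2$.

The best predictors $B_{i\omega}=D_iW_{i\omega}'/W_{i\omega}$ are bounded by $\tau$ and satisfy
$$
B_{i\omega}-B_{i0}=\{D_i(W_{i\omega}-W_{i0})'-B_{i0}(W_{i\omega}-W_{i0})\}/W_{i\omega}.
$$
The Hermite recurrence gives $\|z\Pi_{i\omega}'\|_i\le C\sqrt{K_1}\|\Pi_{i\omega}'\|_i$, and $\tau\sqrt{K_1}\to0$.
Therefore
\begin{equation}\label{linB}
\sum_i\|B_{i\omega}-B_{i0}-D_i\Pi_{i\omega}'\|_i^2=o(\Sigma),\qquad
\Sigma:=\sum_i\|D_i\Pi_{i\omega}'\|_i^2=\sum_{i,k}kD_i\gamma_{ik}^2\asymp L_m^2 .
\end{equation}

Take any predictor with finite regret, and regard $\hat\eta_i$ as a function of $z_i$ with the other observations fixed.
Let $\hat c_{ik}$ be the coefficient of $H_{k-1}(z/\sqrt{D_i})$ in $\hat\eta_i-B_{i0}$.
By $W_{i\omega}\ge1/2$, (\ref{linB}) and Bessel's inequality,
$$
m\,{\rm Reg}\ge\frac12\sum_iE_\omega\|\hat\eta_i-B_{i\omega}\|_i^2
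\ge\frac14\sum_{i,k}E_\omega\bigl(\hat c_{ik}-\omega_k\sqrt{kD_i}\,\gamma_{ik}\bigr)^2-o(\Sigma).
$$
By the total variation bound, the average over $\omega$ of the $(i,k)$ term is at least $kD_i\gamma_{ik}^2/2$.
Thus $m\,{\rm Reg}\ge\Sigma/8-o(\Sigma)$ for some $\omega$.

\medskip\noindent
{\it Part {\rm(ii)}.}
Take $\bbe=0$ and $Q$ degenerate at zero.
We compare $h=\log$ and $A=0$ with
$$
h^*=(1+A^*/\bar D)^{1/2}\log,\qquad A^*=c_1\Bigl\{1+\sum_i(D_i-\bar D)^2\Bigr\}^{-1/2}.
$$
In both models the $\log y_i$ are centered normal, and their variances differ by $(D_i-\bar D)A^*/(\bar D+A^*)$.
For a small constant $c_1$, the joint laws $P$ and $P^*$ are therefore within $1/2$ in total variation.
The best predictors are $0$ and $b_i=A^*h^*(y_i)/(A^*+D_i)$.
So the sum of the two regrets of any predictor is at least
$$
\frac1{2m}\sum_i\int b_i^2\,\min(dP,dP^*).
$$
For small $c$, the event $|\log y_i|\ge c$ has $P$-probability at least $3/4$, and hence mass at least $1/4$ under $\min(dP,dP^*)$.
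The sum of the regrets is thus at least $c(A^*)^2$.
\hfill$\Box$

\end{document}
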